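\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\ZP}{\mathbb Z_{(P)}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\usepackage{hyperref}

\title{A Nearly Tight Conditional Lower Bound for Correlators of the Jacobi Unitary Ensemble on a General Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sushkov expressed the correlators $\langle\prod_j\tr X^{\lambda_j}\rangle$ of the Jacobi Unitary Ensemble on $[p,q]$ by sums over partitions of $n=|\lambda|$. These sums can be evaluated in time $\exp(O(\sqrt n))$. We prove that, under the randomized Exponential Time Hypothesis, the exponent $1/2$ is optimal: exact evaluation takes time $\exp(n^{1/2-o(1)})$ in the worst case. This holds for all fixed rational $p<q$ and $\alpha/N,\beta/N\ge0$, and also for the Laguerre and Gaussian ensembles. Under the same hypothesis, the bound holds for the coefficients of the genus expansion, for monotone Hurwitz numbers, and for the parity of a character of the symmetric group. Under the weaker counting hypothesis, it holds for connected Jacobi correlators at any fixed $N$ with integer $\alpha,\beta\ge0$, and for the number of connected gluings of polygons. The link between ensembles and characters is a congruence: modulo a suitable prime, a correlator reduces to a single character of rectangular shape.
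\end{abstract}

\section{Introduction and main results}

\subsection{Unitary ensembles and the cost of their correlators}

Let $X$ be a random Hermitian $N\times N$ matrix whose eigenvalues have density proportional to $\prod_{a<b}(x_a-x_b)^2\prod_a w(x_a)$. We consider the Jacobi, Laguerre and Gaussian weights
\[
\begin{array}{lll}
\text{(J)}& w(x)=(x-p)^\alpha(q-x)^\beta, & x\in[p,q],\\[2pt]
\text{(L)}& w(x)=x^\alpha e^{-x}, & x\ge0,\\[2pt]
\text{(G)}& w(x)=(2\pi)^{-1/2}e^{-x^2/2}, & x\in\mathbb R.
\end{array}
\]
As in \cite{GGR,Su}, we put $\alpha=(c_A-1)N$ and $\beta=(c_B-1)N$. The numbers $p<q$ and $c_A,c_B\ge1$ are \emph{fixed and rational}. We call $N$ \emph{admissible} if the exponents $\alpha,\beta$ occurring in $w$ are integers. Thus the admissible sizes are the multiples of a fixed positive integer.

\paragraph{Notation.}
For a partition $\lambda\vdash n$ with $\ell(\lambda)$ parts, the correlator is
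\[
\langle\lambda\rangle_N=\Bigl\langle\prod_{j=1}^{\ell(\lambda)}\tr X^{\lambda_j}\Bigr\rangle .
\]
For admissible $N$ it is rational, and to \emph{compute} it means to output it exactly. We write $\chi^\mu(\lambda)$ for the irreducible characters of $\mathfrak S_n$, $s_\mu$ for the Schur functions, and $(M^N)$ for the diagram with $N$ rows of length $M$. The content of a box $\square=(i,j)$ is $c(\square)=j-i$.

Gisonni, Grava and Ruzza \cite{GGR} expanded the Jacobi correlators on $[0,1]$ in triple monotone Hurwitz numbers. Sushkov \cite[Theorem 1.4]{Su} extended the expansion to all intervals. He also proved \cite[Theorem 1.5]{Su} that for $\ell(\mu)\le N$
\begin{equation}\label{eq:sushkov}
\langle s_\mu(X)\rangle=S_\mu(N)\prod_{\square\in\mu}\frac{N+c(\square)}{(c_A+c_B)N+c(\square)},
\end{equation}
where $S_\mu(z)$ is the value of $s_\mu$ when the $j$-th power sum is set to $z(c_Aq^j+c_Bp^j)$.

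By the Jacobi--Trudi identity, \eqref{eq:sushkov} can be evaluated in polynomial time. A correlator is a combination of $\exp(O(\sqrt n))$ such averages, one for each $\mu\vdash n$. We ask whether this remaining sum can be shortened as well, at least for a well-chosen interval. The answer is negative under standard hypotheses, which we take in the form given in \cite{DHMTW}.

\begin{dfn}
The \emph{randomized Exponential Time Hypothesis} (rETH) says that, for some $\epsilon>0$, no randomized algorithm with error probability at most $1/3$ decides the satisfiability of 3-CNF formulas in $v$ variables in time $e^{\epsilon v}$. The \emph{counting} hypothesis (\#ETH) says that, for some $\epsilon>0$, no deterministic algorithm counts their satisfying assignments in time $e^{\epsilon v}$. The first hypothesis implies the second.
\end{dfn}

Throughout the paper $C$ is an absolute constant, specified after Lemma~\ref{lem:encode}, and
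\begin{equation}\label{eq:Lambda}
\Lambda(n)=\exp\bigl(\sqrt n\,e^{-C\sqrt{\log n}}\bigr)=\exp\bigl(n^{1/2-o(1)}\bigr).
\end{equation}

\begin{thm}\label{thm:main}
Fix one of the ensembles \textup{(J), (L), (G)}, with rational parameters as above. Consider the problem of computing $\langle\lambda\rangle_N$ from a partition $\lambda\vdash n$ and an admissible $N\le n$, written in unary.
\begin{enumerate}
\item[(a)] It can be solved in time $\exp(O(\sqrt n))$.
\item[(b)] Under rETH, no randomized algorithm solves it in time $O(\Lambda(n))$. In particular, time $\exp(O(n^{1/2-\epsilon}))$ is impossible for every $\epsilon>0$.
\item[(c)] It is \#P-hard under polynomial-time Turing reductions.
\end{enumerate}
\end{thm}

Part (a) is routine, and part (b) is the main result. It concerns exact values in the worst case. It says nothing about approximation, or about a bounded number of traces.

\subsection{Connected correlators and polygon gluings}

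The logarithm of the partition function generates the connected correlators
\begin{equation}\label{eq:cumulant}
\langle\lambda\rangle^c_N=\sum_{\rho}(-1)^{|\rho|-1}(|\rho|-1)!\prod_{I\in\rho}\langle\lambda_I\rangle_N .
\end{equation}
Here $\rho$ runs over the set partitions of $\{1,\dots,\ell(\lambda)\}$, $|\rho|$ is the number of blocks, and $\lambda_I=(\lambda_j)_{j\in I}$. For fixed $N$, each factor $\langle\lambda_I\rangle_N$ is computable in polynomial time (Section~\ref{subs:special}). The connected correlators are nevertheless hard, and here the weaker hypothesis suffices.

\begin{thm}\label{thm:connected}
Fix one of the ensembles above and an admissible $N$. In cases \textup{(L)} and \textup{(G)} assume that $N=1$. The function $\lambda\mapsto\langle\lambda\rangle_N^c$, with $\lambda\vdash n$ in unary, is computable in time $\exp(O(\sqrt n))$ and is \#P-hard under Turing reductions. Under \#ETH, no deterministic algorithm computes it in time $O(\Lambda(n))$.
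\end{thm}

\begin{remark}[Polygon gluings]
Take polygons with $\lambda_1,\lambda_2,\dots$ labelled sides. By Wick's formula, $\langle\lambda\rangle_1^c$ in case (G) is the number of pairings of the sides that glue the polygons into a connected oriented surface. The genus of the surface is at most $n/4$. Hence the lower bound of Theorem~\ref{thm:connected} also holds for counting the gluings of a given genus $g$, with $g$ part of the input.
\end{remark}

\subsection{Motivation and the plan of the paper}

Correlators with one trace satisfy short recursions, beginning with that of Harer and Zagier \cite{HZ}. The generating series of \cite{DY,GGR} allow any number of traces, but they contain a sum over the cyclic orders of the traces. We were led to the question above by the shape of \eqref{eq:sushkov}. Its denominators do not depend on the interval, and a pole of the largest possible order singles out a rectangular diagram. So a rectangular character should be recoverable from the correlators on every interval.

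The closest earlier results concern characters. Hepler \cite{He} proved that computing $\chi^\mu(\lambda)$ is \#P-hard. Ikenmeyer, Pak and Panova \cite{IPP} determined the complexity of its vanishing and of its sign; see \cite{BGHS} for recent algorithms. In the reduction of \cite{IPP}, the degree $n$ is a high power of the size of the formula, so the resulting exponent is far below $1/2$. As far as we know, the optimal exponent was not known for characters or for correlators.

Two losses must be avoided to reach $1/2$. First, \cite{IPP} controls the Jacobi--Trudi determinant by multiplying all parts by roughly the number of rows. We borrow this device for Theorem~\ref{thm:main}(c), but it gives only the exponent $1/3$ here. For part (b) we use a cancellation modulo $2$, which comes from the symmetry of the determinant of a rectangle.

Second, the formula must be encoded by integers of nearly linear magnitude. The tools for this are known: the two kinds of items of Garey and Johnson \cite{GJ}, Bene\v s routing \cite{Ben}, and Behrend's convexity argument \cite{Beh}. Behrend-type sets are used for lower bounds in \cite{ABHS,BDW,CTV}, and the encoding of Chen, Tao and Verschae \cite{CTV} is the nearest to ours in spirit. We need a version that preserves the number of solutions and whose bin sizes fill an interval, so we prove one in full.

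\paragraph{Plan of the paper.}
Section~\ref{sec:prelim} recalls the standard facts and proves the upper bounds. The lower bounds of Theorem~\ref{thm:main} are proved in Section~\ref{sec:main}. Section~\ref{sec:cor} treats special parameters, the genus expansion, characters and Hurwitz numbers. Theorem~\ref{thm:connected} is proved in Section~\ref{sec:connected}, which does not use Section~\ref{sec:cor}. Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Moments and determinants}\label{subs:moments}

Let $m_t=\int x^tw(x)\,\dif x$ and $H_h=\det[m_{i+j}]_{i,j=0}^{h-1}$, with $H_0=1$. Expanding a product of power sums in Schur polynomials and applying Andr\'eief's identity gives
\begin{equation}\label{eq:schur}
\langle\lambda\rangle_N=\frac1{H_N}\sum_{\mu\vdash n,\ \ell(\mu)\le N}\chi^\mu(\lambda)D_\mu,
\qquad D_\mu=\det\bigl[m_{\mu_{N-i}+i+j}\bigr]_{i,j=0}^{N-1}.
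\end{equation}
The Hankel determinants are given by the Selberg integral and its limits \cite[Chapter 4]{Fo}:
\begin{equation}\label{eq:hankel}
H_h=\begin{cases}
(q-p)^{h(h+\alpha+\beta)}\displaystyle\prod_{j=0}^{h-1}\frac{j!\,(\alpha+j)!\,(\beta+j)!}{(\alpha+\beta+h+j)!}&\text{in case (J)},\\[12pt]
\prod_{j=0}^{h-1}j!\,(\alpha+j)!&\text{in case (L)},\\[4pt]
\prod_{j=0}^{h-1}j!&\text{in case (G)}.
\end{cases}
\end{equation}

For admissible $N$, each $D_\mu$ is computable in time polynomial in $n+N$. All the $\chi^\mu(\lambda)$ are obtained by multiplying by one power sum at a time in the Schur basis, using the Murnaghan--Nakayama rule. There are $\exp(O(\sqrt n))$ diagrams with at most $n$ boxes, so Theorem~\ref{thm:main}(a) follows.

Up to explicit factors, the connected correlators are the coefficients of the logarithm of the generating series of the correlators. Truncated in degree $n$, this series has $\exp(O(\sqrt n))$ terms, and its coefficients have a common denominator of polynomial bit length. This gives the upper bound in Theorem~\ref{thm:connected}.

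\subsection{Packings and characters}

For an integer vector $y=(y_0,\dots,y_{N-1})$, let $\Pi(\lambda;y)$ be the number of ways to place the parts of $\lambda$ in bins $0,\dots,N-1$ so that the parts in bin $i$ add up to $y_i$. Equal parts are regarded as distinguishable. This number is the scalar product of the power sum indexed by $\lambda$ with the product of complete symmetric functions indexed by $y$. Hence the Jacobi--Trudi identity \cite[I.3, I.7]{Ma} gives, for $\lambda\vdash NM$,
\begin{equation}\label{eq:JT}
\chi^{(M^N)}(\lambda)=\sum_\sigma\sgn(\sigma)\,\Pi\bigl(\lambda;(M-i+\sigma(i))_i\bigr),
\end{equation}
where $\sigma$ runs over the permutations of $\{0,\dots,N-1\}$. Put $B=M-N+1$ and reverse the rows of the determinant. Then
\begin{equation}\label{eq:W}
W(\lambda):=(-1)^{\binom N2}\chi^{(M^N)}(\lambda)=\sum_\sigma\sgn(\sigma)\,\Pi\bigl(\lambda;(B+i+\sigma(i))_i\bigr).
\end{equation}

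We also write $Q_y(\lambda)$, for a positive integer $y$, for the number of set partitions $\rho$ of $\{1,\dots,\ell(\lambda)\}$ such that $|\lambda_I|=y$ for every $I\in\rho$.

\subsection{Reductions and routing}

Let $\#\varphi$ be the number of satisfying assignments of a 3-CNF formula $\varphi$, and let $k\ge2$ be the number of its clauses. We may assume that every variable occurs, so $\#\varphi\le2^{3k}$. We use two known facts.
\begin{itemize}
\item Under rETH, no randomized algorithm distinguishes $\#\varphi=0$ from $\#\varphi=1$ in time $e^{o(k)}$. This is due to \cite{CIKP}; see \cite[Theorem 2.1]{DHMTW}.
\item Under \#ETH, no deterministic algorithm computes $\#\varphi$ in time $e^{o(k)}$ \cite[Theorem 1.1]{DHMTW}.
\end{itemize}

\begin{lemma}\label{lem:transfer}
Suppose that $\#\varphi\bmod2$ can be computed in polynomial time with an oracle for some problem, and that for large $k$ all queries have degree $n\le k^2e^{C\sqrt{\log k}}$. Then, under rETH, the problem has no randomized algorithm with running time $O(\Lambda(n))$. If $\#\varphi$ itself can be computed in this way, the same conclusion holds for deterministic algorithms under \#ETH.
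\end{lemma}

\begin{proof}
The function $\Lambda$ is eventually increasing, and
\[
\log\Lambda\bigl(k^2e^{C\sqrt{\log k}}\bigr)\le k\exp\bigl((\tfrac12-\sqrt2)C\sqrt{\log k}\bigr)=o(k).
\]
So the polynomially many queries could be answered in total time $e^{o(k)}$. In the randomized case, repeat each query polynomially many times and take the majority answer.
\end{proof}

The next lemma is the classical routing theorem for Bene\v s networks \cite{Ben}.

\begin{lemma}\label{lem:benes}
Every permutation $\pi$ of $\Omega=\{0,\dots,L-1\}^d$ is a product $\pi_{2d-1}\cdots\pi_1$ of permutations such that $\pi_j$ changes only the coordinate with index $\min(j,2d-j)$. The factors can be found in time polynomial in $d$ and $|\Omega|$.
\end{lemma}

\begin{proof}
The case $d=1$ is trivial. For $d>1$ write points as $(a,y)$, where $a$ is the first coordinate. Form a bipartite multigraph with an edge from $y$ to $y'$ for each relation $\pi(a,y)=(a',y')$. It is $L$-regular, so it splits into $L$ perfect matchings, numbered $0,\dots,L-1$. If the edge lies in matching $b$, use the route
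\[
(a,y)\to(b,y)\to(b,y')\to(a',y').
\]
All three steps are permutations of $\Omega$. For each $b$, the middle step is a permutation of $\{0,\dots,L-1\}^{d-1}$, to which we apply induction.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We first show that the correlators determine rectangular characters modulo primes (Section~\ref{subs:cong}). Next we encode a formula as a packing problem with small numbers (Section~\ref{subs:encode}). Finally we place this packing problem on the diagonal of the determinant \eqref{eq:W} (Section~\ref{subs:assemble}).

\subsection{Reduction to a rectangular character}\label{subs:cong}

Let $N$ be admissible. Put
\[
(\theta,\eta)=(\alpha+\beta,1),\quad(\alpha,0),\quad(0,0)
\]
in cases (J), (L), (G) respectively. Call an odd prime $P$ \emph{good} if $P\ge2N+\theta$ and, in case (J), $P$ divides neither the denominators of $p,q$ nor the numerator of $q-p$. The last condition excludes a fixed finite set of primes. For good $P$ set
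\begin{equation}\label{eq:KMB}
K=P-1-\theta,\qquad M=K-N+1,\qquad B=K-2N+2,\qquad u=P^\eta m_K .
\end{equation}
Then $B=M-N+1\ge1$. Congruences are taken in the ring $\ZP$ of rational numbers with denominator prime to $P$. We call its elements \emph{integral}.

\begin{lemma}\label{lem:moments}
Let $P$ be good. Then $H_N$, $H_{N-1}$ and $u$ are units of $\ZP$. Moreover:
\begin{enumerate}
\item[(a)] in cases \textup{(L)} and \textup{(G)}, all $m_t$ are integral, and $m_t\equiv0\pmod P$ for $t>K$;
\item[(b)] in case \textup{(J)}, $m_t$ is integral for $t<K$, and $Pm_t$ is integral for $t+\theta+1<P^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $h\le N$, all factorials in \eqref{eq:hankel} have arguments at most $2N+\theta-1<P$. So $H_h$ is a unit.

In case (L), $m_t=(t+\alpha)!$ and $u=(P-1)!$. In case (G), $m_t=(t-1)!!$ for even $t$ and $m_t=0$ for odd $t$, so $u=(P-2)!!$. Both claims follow in these cases.

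In case (J), $w(x)=\sum_{j=0}^\theta w_jx^j$ has integral coefficients and $w_\theta=(-1)^\beta$. The formula
\[
m_t=\sum_{j=0}^\theta w_j\,\frac{q^{t+j+1}-p^{t+j+1}}{t+j+1}
\]
proves (b). For $t=K$ only the last denominator is divisible by $P$. By Fermat's little theorem,
\begin{equation}\label{eq:u}
u\equiv(-1)^\beta(q^P-p^P)\equiv(-1)^\beta(q-p)\not\equiv0\pmod P.\qedhere
\end{equation}
\end{proof}

\begin{lemma}\label{lem:cong}
Let $P$ be good and $\lambda\vdash NM$. Then $P^{\eta N}\langle\lambda\rangle_N$ is integral, and
\begin{equation}\label{eq:cong}
P^{\eta N}\langle\lambda\rangle_N\equiv(-1)^{\binom N2}\frac{u^N}{H_N}\,\chi^{(M^N)}(\lambda)\pmod P.
\end{equation}
\end{lemma}

\begin{proof}
We examine the terms of \eqref{eq:schur}. If $\mu\vdash NM$ has at most $N$ rows and $\mu\ne(M^N)$, then $\mu_1\ge M+1$ and $\mu_N\le M-1$.

Consider cases (L) and (G). For such $\mu$, all moments in row $i=N-1$ of $D_\mu$ have index at least $M+N=K+1$. Hence $D_\mu\equiv0$. For $\mu=(M^N)$, the entry $m_{M+i+j}$ equals $u$ if $i+j=N-1$ and vanishes modulo $P$ if $i+j>N-1$. Hence $D_\mu\equiv(-1)^{\binom N2}u^N$.

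In case (J), multiply every entry of $D_\mu$ by $P$. Since $N+M\le P$, each index $t$ that occurs satisfies
\[
t+\theta+1\le NM+2N-1+\theta<P^2/4+P<P^2.
\]
So the new entries are integral. For $\mu\ne(M^N)$, all indices in row $i=0$ are at most $M+N-2<K$, and this row vanishes modulo $P$. For $\mu=(M^N)$, the entry $Pm_{M+i+j}$ equals $u$ if $i+j=N-1$ and vanishes modulo $P$ if $i+j<N-1$. Hence $P^ND_\mu\equiv(-1)^{\binom N2}u^N$.
\end{proof}

\begin{remark}
In case (G) with $N=2$ and $P=5$, the lemma says that $\langle\lambda\rangle_2\equiv\chi^{(3,3)}(\lambda)\pmod5$. For $\lambda=(6),(4,2),(3,3),(2,2,2)$ the correlators are $120,144,102,192$, and the character values are $0,-1,2,-3$.
\end{remark}

\subsection{From formulas to packings with small numbers}\label{subs:encode}

\begin{lemma}\label{lem:encode}
There is an absolute constant $C_0$ with the following property. Given a 3-CNF formula $\varphi$ with $k$ clauses and an integer
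\[
r\ge U:=k\,e^{C_0\sqrt{\log k}},
\]
one can construct, in time polynomial in $r$, exactly $r$ integers $a_i\in[-5r,r)$, called \emph{anchors}, and at most $r$ integers $b_j\in[r,2r)$, called \emph{tokens}, such that:
\begin{enumerate}
\item[(a)] $\sum a_i+\sum b_j=\binom r2$;
\item[(b)] there are exactly $\#\varphi$ ways to place all anchors and tokens in bins $0,\dots,r-1$ so that each bin $i$ holds exactly one anchor and has sum $i$.
\end{enumerate}
\end{lemma}

We take $C=2C_0+1$ in \eqref{eq:Lambda}. Then Lemma~\ref{lem:transfer} applies whenever the queries have degree $O(U^2\log^2U)$, with any implied constant.

\begin{proof}
\textbf{Step 1: orientations.}
By a \emph{network} we mean a multigraph without loops, with weights $\omega_e\in\{1,2\}$ on the edges and demands $\delta_v\in\{0,\dots,10\}$ on the vertices. An orientation is \emph{valid} if the edges entering each vertex $v$ have total weight $\delta_v$.

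Write $\varphi$ as a circuit of $O(k)$ NAND gates. For a gate with inputs $x,y$ and output $z$, introduce a new variable $s$ and the equation
\[
x+y+z+z+s=3.
\]
In $\{0,1\}$ it has a solution $s$ if and only if $z=1-xy$, and then $s$ is unique. Add the equation $z=1$ for the output of the circuit. The resulting system has $\#\varphi$ solutions in zeros and ones.

For a variable with $h$ occurrences in the system, counted with repetition, take a cycle $v_1,\bar v_1,\dots,v_h,\bar v_h$. Give its edges weight $1$ and its vertices demand $2$. For $h=1$ the cycle is a double edge. For an equation $E$ with $l$ terms and right-hand side $t$, take two vertices $E$ and $\bar E$ with demands $2t$ and $2(l-t)$. If the $j$-th occurrence of a variable is in $E$, join $v_j$ to $E$ and $\bar v_j$ to $\bar E$ by edges of weight $2$.

In a valid orientation, a vertex on a cycle receives either its two cycle edges or its edge of weight $2$. These two states alternate along the cycle, so each cycle has two configurations. Assign the value $1$ to the variable if all the $v_j$ send out their edges of weight $2$, and the value $0$ if all the $\bar v_j$ do. The demands at $E$ and $\bar E$ are then met exactly when the equation holds.

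We obtain a network $G_0$ with $k_0=O(k)$ vertices, degrees at most $5$, and $\#\varphi$ valid orientations. Each occurrence of a variable contributes $6$ to the total weight and $6$ to the total demand, so
\begin{equation}\label{eq:balance}
\sum_e\omega_e=\sum_v\delta_v .
\end{equation}
We may subdivide an edge $e$, giving both halves weight $\omega_e$ and the new vertex demand $\omega_e$. This preserves \eqref{eq:balance} and the number of valid orientations.

\medskip\noindent\textbf{Step 2: addresses and types.}
Put $d=\lceil\sqrt{\log k_0}\,\rceil$ and $L=\lceil k_0^{1/d}\rceil$. Then
\begin{equation}\label{eq:dL}
L\le2e^{\sqrt{\log k_0}},\qquad k_0\le L^d\le2^dk_0 .
\end{equation}
Give the vertices of $G_0$ distinct \emph{addresses} $x(v)\in\Omega=\{0,\dots,L-1\}^d$. Colour the edges greedily with nine colours so that each colour class is a matching. Call one end of each edge its tail and the other its head. This choice is unrelated to the orientations being counted.

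For each colour $\gamma$, let $\pi$ be the permutation of $\Omega$ that exchanges the addresses of the two ends of every edge of that colour and fixes all other points. Factor $\pi$ by Lemma~\ref{lem:benes}. Subdivide each edge of colour $\gamma$, with tail $v$, into a path of $2d-1$ edges, whose tails and heads follow the direction of the path. The vertex at distance $j$ from $v$ along this path gets the address $\pi_j\cdots\pi_1(x(v))$. Call the new network $G$.

The vertices and edges of $G$ will be called \emph{objects}. The address of an edge is the address of its tail. Each object also has a \emph{type}:
\begin{itemize}
\item all vertices of $G_0$ share one type;
\item the $j$-th inner vertex of a path of colour $\gamma$ has type $(\gamma,j)$;
\item the $j$-th edge of such a path has type $(\gamma,j,a,a')$, where $a$ and $a'$ are the values of the coordinate $\min(j,2d-j)$ at its tail and at its head.
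\end{itemize}
Number the types by $1,\dots,T$, where $T\le36dL^2$, and write $\tau(o)$ for the type of $o$. Put $\phi(x)=(x,|x|^2)\in\mathbb Z^{d+1}$. The construction has two properties.
\begin{enumerate}
\item[(i)] An object is determined by its type and address. Indeed, the maps $\pi_j$ are bijections and each colour class is a matching.
\item[(ii)] The type of an edge determines $\phi(x(\mathrm{head}))-\phi(x(\mathrm{tail}))$. Indeed, one known coordinate changes from $a$ to $a'$, and $|x|^2$ changes by $a'^2-a^2$.
\end{enumerate}

\medskip\noindent\textbf{Step 3: labels.}
For an object $o$ with type $\tau$ and address $x$, put
\[
F(o)=(1,\tau,\tau^2,\dots,\tau^6,\phi(x))\in\mathbb Z^{d+8}.
\]
The \emph{star} of a vertex $v$ consists of $v$ and the edges at $v$. It has at most six elements. We claim that a multiset of objects with the same $F$-sum as the star of $v$ is equal to that star.

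Let the star be $\{o_1,\dots,o_s\}$. The first coordinate shows that the multiset has $s$ elements. The next six coordinates and Newton's identities show that it has the same types as the star. So we can list it as $o_1',\dots,o_s'$ with $\tau(o_i')=\tau(o_i)$.

If $o_i$ is an edge with head $v$, let $y_i$ be the address of the head of $o_i'$. Otherwise let $y_i=x(o_i')$. In both cases, using (ii) in the first,
\begin{equation}\label{eq:shift}
\phi(x(o_i'))-\phi(x(o_i))=\phi(y_i)-\phi(x(v)).
\end{equation}
The left-hand sides add up to zero. Hence $\sum y_i=s\,x(v)$ and $\sum|y_i|^2=s|x(v)|^2$, which gives $\sum|y_i-x(v)|^2=0$. Now \eqref{eq:shift} yields $x(o_i')=x(o_i)$, and (i) yields $o_i'=o_i$. This proves the claim.

The coordinates of $F(o)$ are nonnegative and are bounded by the numbers
\[
(A_1,\dots,A_{d+8})=(1,T,\dots,T^6,L,\dots,L,dL^2).
\]
Let $f(o)$ be the integer whose digits are these coordinates, in the mixed radix system with bases $6A_j+1$. Adding at most six labels $f(o)$ produces no carries. So such a sum determines the corresponding $F$-sum, and it is smaller than
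\[
U_0=\prod_j(6A_j+1)\le7^{d+8}\,T^{21}\,d\,L^{d+2}.
\]
By \eqref{eq:dL}, we have $11U_0\le U$ for a suitable absolute constant $C_0$. By (i) the map $f$ is injective, so there are at most $U_0$ objects.

\medskip\noindent\textbf{Step 4: anchors and tokens.}
Let $\Sigma_v$ be the sum of $f$ over the star of $v$, and put $t_v=11\Sigma_v+\delta_v\in[0,r)$. By Step 3 the $\Sigma_v$ are distinct, and hence so are the $t_v$. We take
\begin{itemize}
\item two tokens $r+11f(e)+\epsilon\,\omega_e$, with $\epsilon\in\{0,1\}$, for each edge $e$;
\item an anchor $11f(v)-r\deg v$ for each vertex $v$;
\item a \emph{filler} anchor $i$ for each $i\in\{0,\dots,r-1\}$ that is not one of the $t_v$.
\end{itemize}
The numbers and ranges of these items are as stated. By \eqref{eq:balance}, the tokens and the vertex anchors add up to $\sum_vt_v$. This proves (a).

Consider a placement as in (b). A filler together with a token has sum at least $r$. So each filler $i$ is alone in bin $i$, and each bin $t_v$ holds the anchor of some vertex $v'$. Suppose that it also holds the tokens indexed by $(e_1,\epsilon_1),\dots,(e_s,\epsilon_s)$. Then
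\[
t_v=r(s-\deg v')+11\Bigl(f(v')+\sum_{j=1}^sf(e_j)\Bigr)+\sum_{j=1}^s\epsilon_j\omega_{e_j}.
\]
If $s>\deg v'$, the right-hand side is at least $r$. If $s<\deg v'\le5$, it is at most $-r+11(U_0-1)+8<0$. Hence $s=\deg v'$, and the last sum lies between $0$ and $10$. Division by $11$ with remainder gives
\[
f(v')+\sum_jf(e_j)=\Sigma_v,\qquad\sum_j\epsilon_j\omega_{e_j}=\delta_v .
\]
By Step 3, $v'=v$, and the bin holds exactly one token of each edge at $v$.

Orient each edge towards the end whose bin holds its token with $\epsilon=1$. The second equation says that this orientation is valid. Conversely, every valid orientation comes from exactly one placement. This proves (b).
\end{proof}

We also need a version with bins of equal size.

\begin{lemma}\label{lem:equal}
In the setting of Lemma~\ref{lem:encode}, let $h\ge1$ and $y>24hr$ be integers. Let $\lambda$ have parts of three kinds:
\[
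y+h(a_i-7r),\qquad h(7r-i)\quad(0\le i<r),\qquad hb_j .
\]
Then $|\lambda|=ry$ and $Q_y(\lambda)=\#\varphi$.
\end{lemma}

\begin{proof}
The value of $|\lambda|$ follows from Lemma~\ref{lem:encode}(a). So a set partition counted by $Q_y(\lambda)$ has $r$ blocks. The $r$ parts of the first kind exceed $y/2$, so each block contains exactly one of them. The rest of the block has sum at most $12hr$. The $r$ parts of the second kind exceed $6hr$, so each block also contains exactly one of these. The block containing $h(7r-i)$ has sum $y$ if and only if its anchor and its tokens add up to $i$. Now apply Lemma~\ref{lem:encode}(b).
\end{proof}

\subsection{Extracting the number of solutions}\label{subs:assemble}

The determinant \eqref{eq:W} has $N!$ terms, and we can control only the diagonal one. Modulo $2$ the others disappear.

\begin{lemma}\label{lem:parity}
Let $B=M-N+1\ge1$ and $\lambda\vdash NM$. Then
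\[
\chi^{(M^N)}(\lambda)\equiv\Pi\bigl(\lambda;(B,B+2,\dots,B+2N-2)\bigr)\pmod2 .
\]
\end{lemma}

\begin{proof}
In \eqref{eq:W}, the permutations $\sigma$ and $\sigma^{-1}$ give the same multiset of bin sizes. So the terms with $\sigma\ne\sigma^{-1}$ cancel in pairs modulo $2$. If $\sigma$ is an involution that exchanges $i\ne j$, then bins $i$ and $j$ have the same positive size. Exchanging their contents is an involution on the packings without fixed points, so this term is even. Only the identity remains.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Given $\varphi$, choose an admissible $N$ with $U\le N=O(U)$, and apply Lemma~\ref{lem:encode} with $r=N$. For an integer $B\ge22N$, let $\lambda^{(B)}$ be the partition with parts
\begin{equation}\label{eq:hard}
B+2a_i\qquad\text{and}\qquad2b_j .
\end{equation}
Its size is $NB+N(N-1)=NM$, where $M=B+N-1$.

The bins in \eqref{eq:W} have size at most $B+2N-2$. Two parts of the form $B+2a_i$ add up to at least $2B-20N\ge B+2N$. So in every packing each bin holds exactly one of these $N$ parts. Subtract $B$ from each bin. We see that the term of $\sigma$ counts the placements in which each bin $i$ holds exactly one anchor, and its anchor and tokens add up to $(i+\sigma(i))/2$.

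This description does not involve $B$. Hence the integer $W=W(\lambda^{(B)})$ is the same for all $B\ge22N$. By Lemmas~\ref{lem:parity} and~\ref{lem:encode},
\begin{equation}\label{eq:Wparity}
W\equiv\#\varphi\pmod2 .
\end{equation}
There are at most $2N$ parts, so $|W|\le N!\,N^{2N}\le N^{3N}$.

Take the $3N$ smallest good primes $P\ge24N+\theta$. Since $\theta=O(N)$, Chebyshev's estimates show that they are $O(N\log N)$. For each of them define $B$ by \eqref{eq:KMB}, so that $B>22N$, and ask the oracle for $\langle\lambda^{(B)}\rangle_N$. The unit $u^N/H_N$ is computable in polynomial time, so Lemma~\ref{lem:cong} gives $W\bmod P$.

The product of the primes exceeds $2N^{3N}$. The Chinese remainder theorem therefore determines $W$, and \eqref{eq:Wparity} gives the parity of $\#\varphi$. Each query has degree $n=NM$ with
\[
N\le n<NP=O(U^2\log U).
\]
Lemma~\ref{lem:transfer} completes the proof.
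\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Keep $r=N$, and let $P$ be a good prime for which $M\ge25N^2$. Take $\lambda$ from Lemma~\ref{lem:equal} with $h=N$ and $y=M$.

Its parts of the first kind are at least $M-12N^2\ge(M+N)/2$. So in any packing in \eqref{eq:JT}, each bin holds exactly one of them. These parts are congruent to $M$ modulo $N$, and all other parts are divisible by $N$. Hence only the identity contributes to \eqref{eq:JT}, and
\[
\chi^{(M^N)}(\lambda)=N!\,Q_M(\lambda)=N!\,\#\varphi .
\]
Since $P>N$, Lemma~\ref{lem:cong} gives $\#\varphi\bmod P$. The $3k$ smallest such primes are bounded by a polynomial in $k$, and their product exceeds $2^{3k}$. So polynomially many queries determine $\#\varphi$, and computing $\#\varphi$ is \#P-complete.
\end{proof}

\section{Corollaries and special cases of Theorem \ref{thm:main}}\label{sec:cor}

\subsection{Special intervals and small matrices}\label{subs:special}

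In \cite{Su} the matrix $X_{p,q}=(q-p)X_{0,1}+pI$ is defined for all $p$ and $q$. For $p=q$ the correlator is $p^nN^{\ell(\lambda)}$. The case $p>q$ reduces to $p<q$ by exchanging $\alpha$ and $\beta$. So for rational parameters with $c_A,c_B\ge1$, under rETH, the degenerate interval is the only one for which the exponent $1/2$ can be lowered. In particular, the cancellations found in \cite[Section 4.3]{Su} for the zero-mean choice $(p,q)=(-c_A,c_B)$ do not lower it.

The algorithm of Section~\ref{subs:moments} needs only diagrams with at most $N$ rows, so it also runs in time $n^{O(N)}$. Thus Theorem~\ref{thm:main}(b) fails if the input is restricted to $N\le n^{1/2-\epsilon}$. The instances in its proof have $N=n^{1/2-o(1)}$, which is the smallest possible exponent.

\subsection{Coefficients of the genus expansion}

In case (J), the expansion of \cite[Theorem 1.4]{Su} has the form
\[
\langle\lambda\rangle_N=\sum_{g\in\mathbb Z}E_g(\lambda)\,N^{2-2g-\ell(\lambda)},\qquad N\to\infty,
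\]
where $E_g(\lambda)$ is a sum over pairs of partitions of $n$. Our hard instances have $N$ much smaller than $n$, but the bound passes to these coefficients.

\begin{cor}
Fix rational $p<q$ and $c_A,c_B\ge1$. Under rETH, no randomized algorithm computes $E_g(\lambda)$, for all $\lambda\vdash n$ and $|g|\le n^2$, in time $O(\Lambda(n))$.
\end{cor}

\begin{proof}
Put $s=c_A+c_B$ and
\[
R(z)=\sum_{\mu\vdash n}\chi^\mu(\lambda)\,S_\mu(z)\prod_{\square\in\mu}\frac{z+c(\square)}{sz+c(\square)} .
\]
We first check that $R(N)=\langle\lambda\rangle_N$ for every admissible $N$. In any diagram, the number of boxes of content $-j$ is nonincreasing in $j\ge0$. Since $sN$ is an integer larger than $N$, each product is regular at $z=N$. If $N<\ell(\mu)\le sN$, the product vanishes there. If $\ell(\mu)>sN$, then $S_\mu(N)=0$, because $S_\mu(N)$ is a Schur polynomial in $sN$ variables, of which $c_AN$ equal $q$ and $c_BN$ equal $p$. The remaining terms add up to $\langle\lambda\rangle_N$ by \eqref{eq:sushkov}.

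It follows that the $E_g(\lambda)$ give the Laurent expansion of $R$ at infinity, where $R(z)=O(z^n)$. The product $R(z)\prod_{|j|<n}(sz+j)^n$ is a polynomial. It is determined by the coefficients of $z^i$ in this expansion with $-n(2n-1)\le i\le n$, and these involve only $|g|\le n^2$. So polynomially many values $E_g(\lambda)$ determine $R$, and hence $\langle\lambda\rangle_N$, in polynomial time. Combine this with the reduction in the proof of Theorem~\ref{thm:main}(b), and apply Lemma~\ref{lem:transfer}.
\end{proof}

\subsection{Characters and Hurwitz numbers}

The Murnaghan--Nakayama rule computes any character of $\mathfrak S_n$ in time $\exp(O(\sqrt n))$. Under rETH, this exponent is optimal even for one bit of the answer.

\begin{cor}\label{cor:char}
Under rETH, no randomized algorithm computes $\chi^\mu(\lambda)\bmod2$ for all $\lambda,\mu\vdash n$ in time $O(\Lambda(n))$. This remains true if $\mu$ is required to be rectangular.
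\end{cor}

\begin{proof}
Use \eqref{eq:hard} with $B=22N$, so that $M=23N-1$ and $n=O(U^2)$. Apply \eqref{eq:Wparity} and Lemma~\ref{lem:transfer}.
\end{proof}

Among the numbers $h_g(\lambda,\mu,\nu)$ of \cite[Definition 1.2]{Su}, consider $h_g(\lambda,1^n,1^n)$. It counts the sequences of $l=2g-2+n+\ell(\lambda)$ transpositions in $\mathfrak S_n$ whose larger entries weakly increase and whose product has cycle type $\lambda$.

\begin{cor}
Under rETH, no randomized algorithm computes $h_g(\lambda,1^n,1^n)$, for all $\lambda\vdash n$ and $|g|\le n^2$, in time $O(\Lambda(n))$.
\end{cor}

\begin{proof}
Let $Y(t)$ be the generating series of these sequences, with $t$ marking the length $l$. Let $z_\lambda$ be the order of the centralizer of a permutation of type $\lambda$. Symmetric functions of the Young--Jucys--Murphy elements act on an irreducible representation by evaluation at its contents \cite{Ju}. Hence
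\[
Y(t)=\frac1{z_\lambda}\sum_{\mu\vdash n}\frac{\chi^\mu(\lambda)\dim\mu}{\prod_{\square\in\mu}(1-t\,c(\square))}.
\]
The product $Y(t)\prod_{0<|j|<n}(1-jt)^n$ is a polynomial of degree less than $2n^2$. So the numbers with $|g|\le n^2$ determine the rational function $Y$ in polynomial time.

Let $n=NM$ with $M>N$. A diagram with at least $N$ boxes of content $M-N$ contains the box $(N,M)$. If it has $n$ boxes, it therefore equals $(M^N)$. So the value of $(1-(M-N)t)^NY(t)$ at $t=1/(M-N)$ is $\chi^{(M^N)}(\lambda)$ times a nonzero factor, which is computable by the hook length formula. Now use the instances from the proof of Corollary~\ref{cor:char}.
\end{proof}

The formulas for $R$ and $Y$ also give algorithms with running time $\exp(O(\sqrt n))$ for $E_g(\lambda)$ and $h_g(\lambda,1^n,1^n)$ in the range $|g|\le n^2$.

\section{Proof of Theorem \ref{thm:connected}}\label{sec:connected}

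Now $N$ is fixed, and the blocks in \eqref{eq:cumulant} take over the role of the bins. We keep the notation \eqref{eq:KMB}.

\begin{lemma}\label{lem:connected}
Let $P$ be good.
\begin{enumerate}
\item[(a)] In case \textup{(J)}, if $|\lambda|=rB$ with $1\le r<P$, then
\[
P^r\langle\lambda\rangle_N^c\equiv(-1)^{r-1}(r-1)!\Bigl(\frac{uH_{N-1}}{H_N}\Bigr)^rQ_B(\lambda)\pmod P .
\]
\item[(b)] In cases \textup{(L)} and \textup{(G)} with $N=1$, if $|\lambda|=PB$, then
\[
\langle\lambda\rangle_1^c\equiv-u\,Q_B(\lambda)\pmod P .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $v_P$ for the $P$-adic valuation. Let $\mu$ be a diagram with at most $N$ rows and $0<|\mu|\le rB$. Since $B+2N-1+\theta=P$, every index $t$ in $D_\mu$ satisfies
\[
t+\theta+1\le(r-1)B+P<P^2.
\]
By Lemma~\ref{lem:moments}(b), all entries have valuation at least $-1$.

In the row of $D_\mu$ that involves $\mu_a$, the indices are at most $\mu_a+2N-1-a$. Since $K=B+2N-2$, this row is integral unless $\mu_a\ge B+a-1$. If exactly $j$ rows are not integral, then
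\[
v_P(D_\mu)\ge-j,\qquad|\mu|\ge jB+\binom j2 .
\]
It follows that $v_P(D_\mu)>-|\mu|/B$ unless $\mu=(B)$. In $D_{(B)}$ the only entry that is not integral is the corner entry $m_K$, and its cofactor is $H_{N-1}$. The character $\chi^{(B)}$ is trivial. So \eqref{eq:schur} gives, for $0<|\nu|\le rB$,
\[
v_P(\langle\nu\rangle_N)>-\frac{|\nu|}B\quad\text{if }|\nu|\ne B,
\qquad
P\langle\nu\rangle_N\equiv\frac{uH_{N-1}}{H_N}\quad\text{if }|\nu|=B .
\]
Thus a term of \eqref{eq:cumulant} has valuation greater than $-r$ unless all its blocks have sum $B$. There are $Q_B(\lambda)$ terms of the latter kind, and each has $r$ blocks. This proves (a).

(b) Here $B=K$, and $\langle\nu\rangle_1=m_{|\nu|}/H_1$. By Lemma~\ref{lem:moments}(a), a term of \eqref{eq:cumulant} vanishes modulo $P$ if one of its blocks has sum greater than $B$. It also vanishes if $|\rho|>P$, because $P$ then divides $(|\rho|-1)!$. Since $|\lambda|=PB$, each remaining term has exactly $P$ blocks, all of sum $B$.

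In this part we normalize the weight to have total mass $H_1=1$, which does not change the ensemble. In case (G) this already holds, and in case (L) it means that $u$ in the statement of (b) stands for the unit $(P-1)!/\alpha!$. By the theorems of Wilson and Fermat, each remaining term equals
\[
(-1)^{P-1}(P-1)!\,u^P\equiv-u\pmod P.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:connected}]
The upper bound was proved in Section~\ref{subs:moments}. Given $\varphi$, choose an integer $r$ with $U\le r=O(U)$. Take the $3k$ smallest good primes $P$ for which $B>24r$. They satisfy $r<P=O(U\log U)$.

For each of them take $\lambda$ from Lemma~\ref{lem:equal} with $h=1$ and $y=B$. Then $|\lambda|=rB$ and $Q_B(\lambda)=\#\varphi$. In cases (L) and (G), append $P-r$ parts equal to $B$. Each new part must form a block by itself, so $Q_B(\lambda)$ does not change, and now $|\lambda|=PB$.

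In Lemma~\ref{lem:connected}, the factor in front of $Q_B(\lambda)$ is a unit computable in polynomial time. So one connected correlator gives $\#\varphi\bmod P$. The product of the primes exceeds $2^{3k}$, and we recover $\#\varphi$. This proves \#P-hardness. All queries have degree at most $P^2=O(U^2\log^2U)$, so Lemma~\ref{lem:transfer} gives the bound under \#ETH.
\end{proof}

\section{Conclusion and open problems}\label{sec:conclusion}

The two results of \cite{Su} differ in how far they can be improved. The Schur--Selberg average can be computed in polynomial time. For the correlators and their genus expansion, with the rational parameters considered here, summation over partitions already achieves the best exponent that rETH allows.

\paragraph{Structural interpretation.}
By \eqref{eq:hankel} and \eqref{eq:u}, the endpoints enter the congruence \eqref{eq:cong} only through a power of $q-p$. A translation of $X$ changes a correlator of degree $NM$ by correlators of lower degree, and these cannot have $P^N$ in the denominator. This is an arithmetic counterpart of the observation in \cite{Su} that the content weight of the tau function does not depend on the interval. It explains why the hardness is the same on all nondegenerate rational intervals.

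\paragraph{Open problems.}
\begin{enumerate}
\item Can $\Lambda(n)$ be replaced by $\exp(\epsilon\sqrt n)$? Apart from logarithms, our loss comes entirely from Lemma~\ref{lem:encode}.
\item Does Theorem~\ref{thm:main}(b) hold for deterministic algorithms under \#ETH? The proof of part (c) uses queries of degree $O(U^3)$, so it gives only the exponent $1/3$.
\item Does Theorem~\ref{thm:connected} hold in cases (L) and (G) for every fixed $N\ge2$?
\item Is there a positive weight with rational moments whose correlators can be computed in time polynomial in $n$ and $N$?
\end{enumerate}

\end{document}
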